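# Long-Range Order in Optimal Transport: Three-Dimensional Fields Joined by One Coupling Layer but by No Stationary Optimal Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as SyMOT-Flow look for the optimal transport map between two image distributions among invertible convolutional networks. We show that on lattices of dimension $D\ge3$ this map can fail to exist. We construct two stationary fields, each the image of Gaussian white noise under one smooth additive coupling layer, so that a single layer maps one exactly onto the other. Nevertheless, every stationary coupling that minimizes the quadratic cost per site has long-range order, and no translation-equivariant map is optimal. This holds for an open set of layers. For these fields, in the limit of a large penalty, the best maps with receptive field $\ell$ miss the optimal symmetric loss by an amount of exact order $1/\ell$. For one explicit pair, the Brenier map on a large dyadic cube of $N$ sites is far from every local map and has Lipschitz constant at least $\exp(N^{1/9})$. For this pair the order survives entropic regularization, while the order parameter of the Brenier map vanishes when $D\le2$. The proof is a Peierls argument in which the Kantorovich potentials act as a random magnetic field.

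**Keywords.** Optimal Transport, Normalizing Flow, Maximum Mean Discrepancy, Stationary Random Field, Long-Range Order.

**MSC codes.** 49Q22, 60G60, 82B44, 68T07

## 1. Introduction

Transforming one distribution of images into another is a basic step in sample generation and in translation between medical modalities. Many transformations have the right marginals, and optimal transport (OT) is the usual rule for choosing one. In practice the chosen map is represented by a convolutional network, which is local and treats all positions alike. This relies on an expectation: if two distributions have only short-range structure, then so does the optimal map between them.

SyMOT-Flow, introduced by Xiong, Ding and Zhang [24], is a direct instance. It trains a stack of coupling layers with a transport cost and a two-sided maximum mean discrepancy (MMD) penalty, and it is applied to slices of MRI and CT volumes. Its theory fixes the dimension, assumes an optimal diffeomorphism, and identifies cluster points of minimizers under a uniform Jacobian bound. A one-sided penalty is studied in [22]. These analyses leave open whether a convolutional flow has an optimal map to converge to when the image is large.

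The natural setting for this question is the cost per site between stationary fields, introduced by Gray, Neuhoff and Shields [13]. Rüschendorf and Sei [21] showed that equivariant maps built from gradients of convex functions are optimal. Kolesnikov and Zaev [18] asked when an equivariant optimal map exists between ergodic measures. They pointed out that some form of absolute continuity is needed, and they proved existence from certain Gibbs measures to white noise. Other results also support locality or uniformity in the dimension. Caffarelli's theorem [5, 8] gives dimension-free Lipschitz bounds under convexity assumptions, and extensions to Lipschitz perturbations are studied in [14]. Khoo and Tang [17] prove exponential convergence of local relaxations for sparse Gaussian models.

In this paper we show that the expectation fails in lattice dimension $D\ge3$. Our two fields are finitely dependent Markov fields with smooth positive densities, and one bi-Lipschitz coupling layer maps one onto the other. So there is no ergodic obstruction, no lack of absolute continuity and no mismatch of supports. We prove the following for the quadratic cost, when the amplitude of the layers is large.

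- Every optimal stationary coupling has long-range order. It is not induced by an equivariant map, even one with access to extra i.i.d. noise. This holds for an explicit pair with $D+2$ channels and, with more channels, for an open set of pairs (Theorem 4.2).
- For the same fields, as the penalty weight tends to infinity, the least SyMOT loss over measurable invertible maps with receptive field $\ell$ exceeds the optimum by an amount of order exactly $1/\ell$. Asymptotically optimal sequences have no cluster point (Theorem 4.6).
- For the explicit pair on large dyadic cubes, the Brenier map makes a global choice of sign. It cannot be approximated by local maps, and it and its inverse have stretched-exponential Lipschitz constants. Entropic couplings are ordered too (Theorem 4.7).
- For the explicit pair, the order parameter of the Brenier map vanishes when $D\le2$, at every amplitude (Theorem 4.8).

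The negative results therefore concern volumes, and not the two-dimensional slices used in [24]. We know of no earlier example of long-range order in quadratic transport between fields of this kind.

The threshold in dimension is the one predicted by Imry and Ma [16] for the random field Ising model and established for that model in [15, 4, 1]. We borrow several ideas from that subject. The coarse-graining of contours is due to Chalker [7] and to Fisher, Fröhlich and Spencer [12]. Flipping the disorder together with the spins, and controlling the effect by concentration, is due to Ding and Zhuang [10]. Translating the interior of a contour is Dobrushin's device for antiferromagnets [11]. Our argument for $D\le2$ adapts that of Aizenman and Wehr [1], and the interaction is of Mattis type [19]. The new difficulty is that a transport problem has no given local Hamiltonian. The marginal constraints act through Kantorovich potentials, which are unknown and nonlocal. We control these potentials using only the fact that the laws of their gradients are prescribed.

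Section 2 collects definitions and standard lemmas. Section 3 constructs the fields, Section 4 states and proves the results, and Section 5 concludes.

## 2. Definitions and Lemmas

A *field* is a probability measure on $(\mathbb R^m)^{\mathbb Z^D}$, where $m$ is the number of channels. *White noise* has independent standard Gaussian coordinates. Distances between sites are measured in the maximum norm, $\mathbf e_k$ are the unit vectors, and $(-1)^i=(-1)^{i_1+\dots+i_D}$.

Throughout, $\Lambda=\{0,\dots,L-1\}^D$, where $L$ is a power of two, and $N=L^D$. An *edge* of $\Lambda$ is a pair of nearest neighbours in $\Lambda$. For $A\subset\Lambda$, $\partial A$ is the set of edges with exactly one endpoint in $A$. Constants $C,c>0$ depend only on $D$. Constants $C_*$ may also depend on the two fields, but never on $L$.

**Definition 2.1 (Local and equivariant maps).** A map $T$ has *range* $\ell$ if $T(x)_i$ depends only on the $x_j$ with $j$ within distance $\ell$ of $i$. It is *equivariant* if it commutes with translations. A *factor of i.i.d.* is the image of an i.i.d. field under a measurable equivariant map.

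Every factor of i.i.d. is mixing.

**Definition 2.2 (Walls and clusters).** The *walls* of $\tau:\Lambda\to\{\pm1\}$ are the edges on whose endpoints $\tau$ differs. Two edges are *linked* if they have endpoints within distance $10$. The *clusters* of a set of edges are its connected components for this relation.

**Lemma 2.3** (edge isoperimetry [2]). *Let $D\ge2$, let $Q$ be a lattice cube, and let $A\subset Q$. If $b$ edges join $A$ to $Q\setminus A$, then $\min(|A|,|Q\setminus A|)\le Cb^{D/(D-1)}$.*

**Lemma 2.4.** *Let $W$ be the set of walls of $\tau$, and let $\Gamma$ be a union of clusters of an edge set containing $W$. Then $W\cap\Gamma=\partial A$ for some $A$ with $|A|\le N/2$.*

*Proof.* Every unit square contains an even number of walls, and they all belong to one cluster. So $W\cap\Gamma$ meets every unit square evenly. Unit squares generate all cycles of $\Lambda$ modulo two, so $W\cap\Gamma$ is a cut. Let $A$ be its smaller side. ∎

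**Lemma 2.5.** *Let $g',g''$ be standard Gaussian vectors on one probability space that agree outside a fixed set $B$ of coordinates. For locally Lipschitz $F$ and $t\in\mathbb R$,*
$$\mathbb E\exp\big(t(F(g')-F(g''))\big)\le\mathbb E\exp\big(5t^2|\nabla_BF(g')|^2\big).$$

*Proof.* The Maurey–Pisier inequality [20] states that $\mathbb E\exp(t(F-\mathbb EF))\le\mathbb E\exp(\pi^2t^2|\nabla F|^2/8)$ under the standard Gaussian law. Let $\bar F$ be the average of $F$ over the coordinates in $B$, so that $\bar F(g')=\bar F(g'')$. Apply Cauchy–Schwarz, and then apply this inequality conditionally to $F-\bar F$ with parameters $\pm2t$. ∎

### 2.1. Optimal Transport (OT)

**Lemma 2.6** ([3, 9] for $\varepsilon=0$; see [8, Section 2.3] for $\varepsilon>0$). *Let $\mu,\nu$ have smooth positive densities on $\mathbb R^d$ and finite second moments. For $\varepsilon\ge0$, a unique coupling $\pi_\varepsilon$ minimizes $\frac12\mathbb E_\pi|x-y|^2+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$. There are differentiable convex functions $\varphi,\psi$, unique up to adding opposite constants, such that*
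$$\Delta(x,y)=\varphi(x)+\psi(y)-x\cdot y$$
*has the following properties.*

1. *If $\varepsilon=0$, then $\Delta\ge0$ and $\Delta=0$ on the support of $\pi_0$. This support is the graph of the Brenier map $\nabla\varphi$, which is a diffeomorphism. Every coupling $\pi$ satisfies $2\mathbb E_\pi\Delta=\mathbb E_\pi|x-y|^2-W_2^2(\mu,\nu)$.*
2. *If $\varepsilon>0$, then $\pi_\varepsilon$ has density $\exp(-\Delta/\varepsilon)$ with respect to $\mu\otimes\nu$.*

*In both cases $\nabla\varphi(x)=\mathbb E_{\pi_\varepsilon}[y\mid x]$ and $\nabla\psi(y)=\mathbb E_{\pi_\varepsilon}[x\mid y]$.*

By uniqueness, an orthogonal involution that preserves both $\mu$ and $\nu$ also preserves $\varphi$, $\psi$ and $\pi_\varepsilon$. Unless stated otherwise, we take $\varepsilon=0$.

For stationary fields $p,q$ with finite second moments and a stationary coupling $\pi$, put
$$\mathrm{OT}(p,q)=\min_{\pi'\text{ stationary}}\mathbb E_{\pi'}|x_0-y_0|^2,\qquad \operatorname{gap}(\pi)=\mathbb E_\pi|x_0-y_0|^2-\mathrm{OT}(p,q).$$
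The minimum is attained, by tightness and lower semicontinuity.

### 2.2. Maximum Mean Discrepancy (MMD)

We use the multi-kernel MMD with kernel $\sum_{j\ge1}2^{-j}\exp(-|x_{Q_j}-y_{Q_j}|^2)$, where $Q_j=\{-j,\dots,j\}^D$. The only property we need is that $\mathrm{MMD}(\mu_k,\mu)\to0$ implies weak convergence of all finite-dimensional marginals [23]. The per-site form of the loss of [24] is
$$\mathcal L_\lambda(T)=\mathbb E_p|x_0-T(x)_0|^2+\mathbb E_q|T^{-1}(y)_0-y_0|^2+\lambda\big(\mathrm{MMD}(T_\sharp p,q)+\mathrm{MMD}(p,T^{-1}_\sharp q)\big).$$
Let $\mathcal T_\ell$ be the set of equivariant Borel bijections $T$ such that $T$ and $T^{-1}$ have range $\ell$. Every finite stack of stride-one convolutional coupling layers belongs to some $\mathcal T_\ell$.

## 3. Our Construction

### 3.1. Coupling layers

Each site $i$ carries two vectors $u_i,v_i\in\mathbb R^n$, and one matrix $w_e\in\mathbb R^{n\times n}$ for each of the $D$ pairs $e=(i,i+\mathbf e_k)$. Thus $m=2n+Dn^2$. Fix an amplitude $K\ge1$. Let $f$ be an equivariant map of range one, given by a smooth, bounded and Lipschitz local rule. Define
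$$\Phi_f(u,v,w)=(u,\ v,\ w+Kf(u,v)).$$
This is an affine coupling block with zero log-scale. For white noises $a=(u,v,\xi)$ and $b=(u',v',\zeta)$, let $p$ and $q$ be the laws of
$$x=(u,v,w)=\Phi_f(a),\qquad y=(u',v',w')=\Phi_g(b).$$
The single layer $\Phi_{g-f}$ maps $p$ exactly onto $q$.

Given a smooth odd map $S$ from $\mathbb R^n$ to its unit ball, set, for $e=(i,j)$,
$$f^*_e=S(u_i)\otimes S(u_j),\qquad g^*_e=-S(v_i)\otimes S(v_j).$$

**Model I (an explicit pair).** Take $n=1$, $S=\tanh$, $f=f^*$ and $g=g^*$. That is,
$$w_e=\xi_e+K\tanh u_i\tanh u_j,\qquad w'_e=\zeta_e-K\tanh v'_i\tanh v'_j.$$

**Model II (an open set).** Fix $S$ with $S(u)=u/|u|$ for $|u|\ge\sqrt n/2$ and $\operatorname{Lip}S\le C/\sqrt n$. Take any $f,g$ as above such that the local rules of $f-f^*$ and $g-g^*$ have supremum norm and Lipschitz constant less than $\eta$. No sign symmetry is assumed.

On a finite set of sites, the layers are applied with zero padding. On $\Lambda$ this gives laws $p_L,q_L$ with smooth positive densities. They are $C_*$-Lipschitz images of white noise, so they satisfy Poincaré and log-Sobolev inequalities uniformly in $L$. From now on, $\varphi,\psi,\Delta,\pi_\varepsilon$ refer to $p_L,q_L$, and $T_L$ is the Brenier map.

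Stationary couplings $\pi$ of $p,q$ correspond bijectively to stationary couplings of $a,b$. Restricting $a,b$ to $\Lambda$ and applying the padded layers gives a coupling of $p_L,q_L$, which we call *induced* by $\pi$.

**Lemma 3.1.** *The induced coupling satisfies $\mathbb E\Delta\le N\operatorname{gap}(\pi)+C_*L^{D-1}$.*

*Proof.* Padding changes only the boundary sites, and by bounded amounts. Hence the induced coupling costs at most $N\mathbb E_\pi|x_0-y_0|^2+C_*L^{D-1}$. Next, tile $\mathbb Z^D$ with independent copies of the pair $(a,b)$ corresponding to $\pi_0$, and translate the tiling uniformly at random. The result is a stationary coupling, so $N\,\mathrm{OT}(p,q)\le W_2^2(p_L,q_L)+C_*L^{D-1}$. Now use Lemma 2.6. ∎

### 3.2. Order parameter

For a pair $(x,y)$ define, with $\operatorname{sign}0=1$,
$$\sigma_i=\operatorname{sign}\langle S(u_i),S(v'_i)\rangle,\qquad \tau_i=(-1)^i\sigma_i .$$
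The idea of the construction is as follows. For large $K$ it is expensive to move the $w$-channels. This can be avoided by taking $v'_i=(-1)^iu_i$ everywhere, or $v'_i=-(-1)^iu_i$ everywhere. These choices give $\tau\equiv1$ and $\tau\equiv-1$, and a unit translation exchanges them. Neither marginal reveals which choice was made. Walls between the two cost about $K^2$ per edge, but the data favour one choice or the other locally. We must show that this gain cannot pay for large walls.

## 4. Theoretical Analysis

**Assumption 4.1.** We have $D\ge3$ and $K\ge K_0$. The fields are those of Model I, or those of Model II with $n=n_0$ and $\eta=\eta_0$. The constants $K_0,n_0,\eta_0>0$ depend only on $D$ and are chosen in the proofs.

**Theorem 4.2.** *Under Assumption 4.1, every stationary coupling $\pi$ of $p$ and $q$ satisfies*
$$\pi(\tau_0\ne\tau_z)\le\tfrac14+C\|z\|_1\operatorname{gap}(\pi)\qquad\text{for all }z\in\mathbb Z^D.\tag{4.1}$$
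*Consequently, no optimal stationary coupling is mixing, and none is a factor of i.i.d. In particular, no measurable equivariant map from $p$ to $q$, or from $q$ to $p$, attains $\mathrm{OT}(p,q)$.*

The proof needs three lemmas. For $s\ge1$, call a pair of integers $(r,P)$ *$s$-admissible* if
$$1\le r\le P\le DN\qquad\text{and}\qquad \log(3DN/P)\le s\,r^{1/4}.$$
Let $\mathcal A(r,P)$ be the set of pairs $(\Gamma,A)$ such that $\Gamma$ is a set of $P$ edges, every cluster of $\Gamma$ has at least $r$ edges, $\partial A\subset\Gamma$, and $|A|\le N/2$. The first lemma is a many-contour version of the estimate in [7, 12].

**Lemma 4.3.** *Let $D\ge3$ and let $(r,P)$ be $s$-admissible.*

1. *We have $|\mathcal A(r,P)|\le\exp(CsP)$.*
2. *Let $(X_A)_{A\subset\Lambda}$ be random variables with $X_\emptyset=0$ and*
$$\log\mathbb E\exp\big(t(X_A-X_{A'})\big)\le t^2|A\triangle A'|\qquad(0\le t\le1).\tag{4.2}$$
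*With probability at least $1-\exp(-sP^{1/4})$, we have $X_A\le CsP$ for all $(\Gamma,A)\in\mathcal A(r,P)$.*

*Proof.* Put $H=\log(3DN/P)\ge1$. A *$k$-cube* is a nonempty intersection of $\Lambda$ with a dyadic cube of side $2^k$. We use the fact that a set of size $U$ has at most $\exp(V+V\log(1+U/V))$ subsets of size at most $V$.

Let $\mathcal S_j$ be the set of $j$-cubes containing an endpoint of an edge of $\Gamma$. A cluster with $b$ edges meets at most $C(1+b2^{-j})$ such cubes, as one sees by traversing a spanning tree. Hence $|\mathcal S_j|\le CP2^{-j}$ when $2^j\le r$. For the largest such $j$ there are at most $DN2^{-j}$ cubes in all, so $\mathcal S_j$ has at most $\exp(CPH/r)$ possible values. Given $\mathcal S_{j+1}$, there are at most $\exp(C|\mathcal S_{j+1}|)$ choices of $\mathcal S_j$. Therefore
$$\log\#\{\text{possible }\mathcal S_j\}\le CP2^{-j}+CPH/r\qquad(2^j\le r).\tag{4.3}$$
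Given $\mathcal S_0$, there are at most $\exp(CP)$ choices of $(\Gamma,A)$. This proves part 1.

Let $A_k$ be the union of the $k$-cubes of which $A$ fills more than half. Then $A_0=A$, and $A_k=\emptyset$ for $2^k\ge L$. Suppose a $k$-cube lies in $A_k\triangle A_{k+1}$. Then both $A$ and its complement have at least $2^{kD-1}$ sites in the parent cube. By Lemma 2.3, the parent contains at least $c2^{k(D-1)}$ edges of $\partial A$. So there are at most $CP2^{-k(D-1)}\le CP4^{-k}$ such cubes; here we use $D\ge3$. It follows that
$$|A_k\triangle A_{k+1}|\le C2^kP,\qquad A_k=\emptyset\ \text{ when }4^k>CP.$$

Let $h_k$ be the logarithm of the number of possible sets $A_k\triangle A_{k+1}$. Choosing the cubes freely gives $h_k\le CP4^{-k}H$. If $2^{2k+1}\le r$, we can instead choose $\mathcal S_{2k+1}$ first, using (4.3). We then choose the cubes among its at most $CP4^{-k}2^{(k+1)D}$ descendants of level $k$. Together these bounds give
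$$h_k\le CP(k+1)4^{-k}+CPH\min(4^{-k},r^{-1}).$$
The pair $(A_k,A_{k+1})$ has at most $\exp(H_k)$ values, where $H_k=\sum_{j\ge k}h_j$. By admissibility,
$$\sum_k2^{3k/2}H_k\le C\sum_k2^{3k/2}h_k\le CP(1+Hr^{-1/4})\le CsP.$$

Apply (4.2) with $t=2^{-3k/2}$, Markov's inequality and a union bound. With probability at least $1-\exp(-sP^{1/4})$, for all $A$ and all $k$ with $4^k\le CP$,
$$X_{A_k}-X_{A_{k+1}}\le2^{3k/2}\big(H_k+CsP^{1/4}\big)+C2^{-k/2}P.$$
The sum over these $k$ is at most $CsP$. ∎

In Model I, call an edge *bad* if it is a wall of $\tau$. In Model II, put $\mu_i=(-1)^i\langle S(u_i),S(v_i')\rangle$ and call $(i,j)$ bad if $\mu_i\mu_j<1/2$. In both models every wall is bad. Let $\Gamma_r$ be the union of the clusters of bad edges that have at least $r$ edges.

**Lemma 4.4 (Model I).** *Let $D\ge3$ and $s\ge1$, and let $K$ be large enough in terms of $s$ and $D$. For every coupling of $p_L,q_L$ and every $s$-admissible $(r,P)$,*
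$$\mathbb P\big(|\Gamma_r|=P,\ P>\Delta\big)\le C\exp(-sP^{1/4}).$$
*Under $\pi_\varepsilon$ with $0\le\varepsilon\le1$, the same bound holds for $\mathbb P(|\Gamma_r|=P)$.*

*Proof.* A superscript on a channel denotes a change of sign on the indicated set. Define
$$x^A=(u,v^A,w),\qquad y^A=(u',v'^A,w'^{\partial A}).$$
These maps preserve $p_L$ and $q_L$ respectively. Put $X_A=\varphi(x^A)-\varphi(x)$ and $Y_A=\psi(y^A)-\psi(y)$. The definition of $\Delta$ gives
$$-2\sum_{e\in\partial A}w_ew'_e=X_A+Y_A+\Delta(x,y)-\Delta(x^A,y^A).\tag{4.4}$$

*The potentials.* Under $p_L$, the channel $v$ is white noise independent of $(u,w)$. The gradient of $\varphi$ in $v_B$ is a conditional expectation of $v'_B$, which is standard Gaussian under $q_L$. With $B=A\triangle A'$, Lemma 2.5 and Jensen's inequality give
$$\mathbb E\exp\big(t(X_A-X_{A'})\big)\le(1-10t^2)^{-|B|/2}\le\exp(10t^2|B|)\qquad(|t|\le1/5).$$
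So $X_A/5$ satisfies (4.2), whatever the value of $K$.

The orthogonal involution $(u,v,w)\mapsto(u^A,v^A,w^{\partial A})$ preserves both laws, and hence preserves $\psi$. Thus $\psi(y^A)=\psi(u'^A,v',w')$. Under $q_L$, the channel $u'$ is independent white noise, so $Y_A/5$ satisfies (4.2) as well. By Lemma 4.3, $X_A+Y_A\le CsP$ on all of $\mathcal A(r,P)$, except with probability $2\exp(-sP^{1/4})$.

*The walls.* On a wall $e=(i,j)$, the product $S(u_i)S(u_j)S(v'_i)S(v'_j)$ is nonnegative. For $0<\theta<1$, expanding $w_ew'_e$ gives
$$-w_ew'_e\ge K^2\theta^4(1-d_e-d'_e),\qquad d_e=\sum_{k\in e}\mathbf 1\{|S(u_k)|<\theta\}+\frac{K|\xi_e|+\xi_e^2}{K^2\theta^4},$$
where $d'_e$ is defined in the same way from $(v',\zeta)$. Given $t$, choose $\theta$ small and then $K$ large. By independence, $\mathbb E\exp(t\sum_{e\in\Gamma}d_e)\le\exp(P)$ for every fixed set $\Gamma$ of $P$ edges. Take $t$ to be a large multiple of $s$ and use Lemma 4.3(1). Except with probability $2\exp(-sP)$, both $\sum_\Gamma d_e$ and $\sum_\Gamma d'_e$ are at most $P/4$ on all of $\mathcal A(r,P)$.

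*Conclusion.* If $|\Gamma_r|=P$, Lemma 2.4 gives $(\Gamma_r,A)\in\mathcal A(r,P)$ with $\partial A=\Gamma_r$. Outside the exceptional events, (4.4) yields
$$K^2\theta^4P\le CsP+\Delta(x,y)-\Delta(x^A,y^A).\tag{4.5}$$
Since $\Delta\ge0$, this forces $P\le\Delta(x,y)$ for large $K$. This proves the first claim and the case $\varepsilon=0$.

For $0<\varepsilon\le1$, the derivation of (4.5) applies unchanged to the entropic potentials. Since the sign changes preserve $p_L\otimes q_L$,
$$\mathbb E_{\pi_\varepsilon}\exp\big((\Delta(x,y)-\Delta(x^A,y^A))/\varepsilon\big)=1.$$
By Lemma 4.3(1), this difference is at most $CsP$ on all of $\mathcal A(r,P)$, except with probability $\exp(-sP)$. Then (4.5) is impossible for large $K$. ∎

Model II has no sign symmetry, so we translate domains instead of flipping them.

**Lemma 4.5 (Model II).** *Let $D\ge3$ and $s\ge1$. Choose $n$ large, $\eta$ small and then $K$ large, in terms of $s$ and $D$. For every coupling induced by a stationary coupling and every $s$-admissible $(r,P)$,*
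$$\mathbb P\big(|\Gamma_r|=P,\ P>\Delta+CL^{D-1}\big)\le C\exp(-sP^{1/4}).$$

*Proof.* Put $F=K^{-2}\varphi\circ\Phi_f$ and $G=K^{-2}\psi\circ\Phi_g$. For an edge $e=(i,j)$ put $E_e=1-\mu_i\mu_j\in[0,2]$. Expanding $x\cdot y$ gives
$$K^{-2}\Delta=F(a)+G(b)+\sum_eE_e+\sum_{i\in\Lambda}R_i+\text{const},\qquad |R_i|\le C\eta+\frac CK\big(1+|a_i|^2+|b_i|^2\big).\tag{4.6}$$
At interior sites, $R_i$ is one fixed function of the values of $(a,b)$ within distance one of $i$.

*The modification.* Fix $(\Gamma,A)\in\mathcal A(r,P)$. Let $Z$ be the set of sites of $\Lambda$ within distance one of an endpoint of $\Gamma$, so that $|Z|\le CP$. Fix signs $\omega\in\{\pm1\}^Z$. There are at most $\exp(CsP)$ triples $(\Gamma,A,\omega)$.

Write $\bar i=i+\mathbf e_1$ for $i\in A$, and $\bar i=i$ otherwise. Let $\tilde a=(\tilde u,\tilde v,\tilde\xi)$ be an independent white noise. Recall that $a,b$ are defined on all of $\mathbb Z^D$, and set
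$$(a^*_i,b^*_i)=\begin{cases}(a_{\bar i},\ b_{\bar i}),&i\in\Lambda\setminus Z,\\ \big(\tilde a_i,\ (\tilde v_i,(-1)^i\omega_i\tilde u_i,\tilde\xi_i)\big),&i\in Z.\end{cases}$$
Since $\partial A\subset\Gamma$, the map $i\mapsto\bar i$ is injective outside $Z$. So for each fixed triple, $a^*$ and $b^*$ are white noises on $\Lambda$.

*The potentials.* Put $\kappa=K^{-1}+\eta+n^{-1/2}$, and assume $K^2\ge m$. Since $\nabla\varphi$ maps $p_L$ to $q_L$, the chain rule gives
$$|\nabla_{a_i}F|\le C\kappa\sum_{j:\ |j-i|_\infty\le1}\big(1+|\hat b_j|/K\big),$$
where $\hat b=\Phi_g^{-1}(T_L(\Phi_f(a)))$ is a white noise. Let $a',a''$ be white noises that agree outside a fixed set $B$ of sites. Lemma 2.5 gives
$$\log\mathbb E\exp\big(t(F(a')-F(a''))\big)\le C\kappa^2t^2|B|\qquad(|t|\le c/\kappa).\tag{4.7}$$

For any $A\subset\Lambda$, let $(\Pi_Aa)_i=\tilde a_i$ if $i\in A$ and $\bar i\in\Lambda\setminus A$, and let $(\Pi_Aa)_i=a_{\bar i}$ otherwise. This is a white noise, and $\Pi_Aa$ and $\Pi_{A'}a$ agree outside at most $2|A\triangle A'|$ sites. Hence Lemma 4.3(2) applies to $(F(\Pi_Aa)-F(a))/(C\kappa)$. Moreover, $a^*$ and $\Pi_Aa$ agree outside $Z$, so (4.7) and a union bound control $F(a^*)-F(\Pi_Aa)$. The same holds for $G$. Except with probability $C\exp(-sP^{1/4})$, all triples satisfy
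$$F(a^*)-F(a)+G(b^*)-G(b)\le C\kappa sP.\tag{4.8}$$

*The remainders.* Let $i$ be at distance more than two from both $Z$ and $\Lambda^c$. Its neighbourhood lies entirely inside or entirely outside $A$, so $R_i(a^*,b^*)=R_{\bar i}(a,b)$. At most $C(P+L^{D-1})$ terms in each sum remain unmatched. A chi-square tail bound and a union bound show that, except with probability $C\exp(-sP)$, all triples satisfy
$$\sum_iR_i(a^*,b^*)-\sum_iR_i(a,b)\le C\Big(\eta+\frac{m+s}K\Big)(P+L^{D-1}).\tag{4.9}$$
Put $\tilde d_i=\mathbf 1\{|\tilde u_i|<\sqrt n/2\}$. Its mean tends to zero as $n\to\infty$. So for large $n$ we also have $2D\sum_{i\in Z}\tilde d_i\le P/8$ for all triples, except with probability $\exp(-sP)$.

*The energy.* Suppose now that $|\Gamma_r|=P$. Take $\Gamma=\Gamma_r$, and take $A$ from Lemma 2.4. Let $\hat\tau$ be $\tau$ with its sign changed on $A$. It has no wall linked to an edge of $\Gamma$. Choose $\omega=\hat\tau|_Z$. After the modification,
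$$\mu_i^*=\hat\tau_i|S(\tilde u_i)|^2\quad(i\in Z),\qquad \mu^*_j=\hat\tau_{\bar j}\,|\mu_{\bar j}|\quad(j\notin Z,\ \bar j\in\Lambda).$$

Let $e=(i,j)$ be an edge, and ignore the at most $CL^{D-1}$ edges touching a face of $\Lambda$. If $i,j\in Z$, then $E^*_e\le\tilde d_i+\tilde d_j$. Otherwise we may assume $j\notin Z$. Then $e\notin\partial A$, so $\bar e=(\bar i,\bar j)$ is an edge, and $\bar e\notin\Gamma$. If also $i\notin Z$, then $E_e^*=E_{\bar e}$. If $i\in Z$, then $\hat\tau_i=\hat\tau_{\bar j}$, and so
$$E^*_e\le\tilde d_i+1-|\mu_{\bar j}|\le\tilde d_i+E_{\bar e}.$$
The map $e\mapsto\bar e$ is injective on these edges. Indeed, a collision would give $j\in A\setminus Z$ with $j+\mathbf e_1\in\Lambda\setminus A$, which is impossible. Every edge of $\Gamma$ has $E_e>1/2$, so
$$\sum_eE_e^*\le\sum_eE_e-P/2+P/8+CL^{D-1}.\tag{4.10}$$

Choose the parameters so that the coefficients of $P$ in (4.8) and (4.9) sum to at most $1/8$. The expression (4.6) is nonnegative at $(a^*,b^*)$. Hence $P/4\le K^{-2}\Delta+CL^{D-1}$, which proves the lemma for $K\ge2$. ∎

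*Proof of Theorem 4.2.* Let $s$ be a large constant, choose the parameters by Lemmas 4.4 and 4.5, and consider the induced coupling on $\Lambda$. A nonzero value $P$ of $|\Gamma_r|$ is at least $r$. It is either admissible or less than $3DN\exp(-sr^{1/4})$. Summing over $P$ and using Lemma 3.1, we get
$$\mathbb E|\Gamma_r|\le N\operatorname{gap}(\pi)+C_*L^{D-1}+CN\exp(-sr^{1/4}/2).\tag{4.11}$$

For each bad cluster $\gamma$, Lemmas 2.3 and 2.4 give a set $A_\gamma$ whose boundary consists of the walls in $\gamma$. These sets satisfy
$$|A_\gamma|\le C|\gamma|^{D/(D-1)},\qquad \tau=\pm\prod_\gamma(-1)^{\mathbf 1_{A_\gamma}}.\tag{4.12}$$
Fix $z\ne0$. The number of pairs $(i,i+z)$ in $\Lambda$ separated by $A_\gamma$ is at most $2|A_\gamma|$. It is also at most $\|z\|_1|\gamma|$, as one sees by translating a fixed shortest path from $0$ to $z$. Group the clusters by dyadic size. Then
$$\#\{i:\tau_i\ne\tau_{i+z}\}\le C\sum_{r\text{ dyadic},\ r\le\|z\|_1^{D-1}}r^{1/(D-1)}|\Gamma_r|.$$
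Take expectations, divide by $N$ and let $L\to\infty$. By (4.11),
$$\pi(\tau_0\ne\tau_z)\le C\|z\|_1\operatorname{gap}(\pi)+C\exp(-s/4).$$
This is (4.1) for large $s$.

If $\|z\|_1$ is odd, then $\tau_0\ne\tau_z$ means $\sigma_0=\sigma_z$. Two independent signs with the same law agree with probability at least $1/2$. So (4.1) excludes mixing when $\operatorname{gap}(\pi)=0$. Finally, $p$ and $q$ are factors of i.i.d., and hence so is the graph of any equivariant map on either of them. ∎

The next theorem gives the consequence for the symmetric loss.

**Theorem 4.6.** *Under Assumption 4.1, for every $\ell\ge1$,*
$$\frac c\ell\ \le\ \lim_{\lambda\to\infty}\ \inf_{T\in\mathcal T_\ell}\mathcal L_\lambda(T)-2\,\mathrm{OT}(p,q)\ \le\ \frac{C_*}\ell .$$
*If $\lambda_k\to\infty$ and equivariant Borel bijections $T_k$ satisfy $\mathcal L_{\lambda_k}(T_k)\to2\,\mathrm{OT}(p,q)$, then no subsequence of $T_k(x)_0$ converges in $p$-probability.*

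*Proof.* Suppose that $\lambda_k\to\infty$ and $\mathcal L_{\lambda_k}(T_k)$ is bounded. Then both MMD terms tend to zero. Along a subsequence, the forward and backward graphs converge weakly to stationary couplings of $p,q$. By lower semicontinuity, each of the two costs has lower limit at least $\mathrm{OT}(p,q)$.

If $T_k\in\mathcal T_\ell$, then sites at distance more than $2\ell+2$ are independent under the forward limit $\pi$. Take $z=(2\ell+3)\mathbf e_1$ in (4.1). This gives $\operatorname{gap}(\pi)\ge c/\ell$, which is the lower bound. In the situation of the last claim, a limit in probability would define an optimal equivariant map, contrary to Theorem 4.2.

For the upper bound we construct $T\in\mathcal T_\ell$ with $T_\sharp p=q$ and gap at most $C_*/\ell$. For small $\ell$, use $\Phi_{g-f}$. Otherwise put $t=\lfloor(\ell-2)/3\rfloor$ and use a random partition in the style of [6].

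The *height* of a site is the absolute value of the first coordinate of $a_i$. Call the site a *marker* if its height exceeds a threshold, chosen so that this has probability $t^{-5/2}$. Assign each other site to the highest marker within distance $t$, if there is a unique one. The sites assigned to one marker form a *block*. The radius-one neighbourhood of a site fails to lie in a single block with probability at most
$$Ct^{-5/2}+\exp(-ct^{D-5/2})+C/t\le C/t.$$
The three terms bound the probabilities that it contains a marker, that no marker lies within distance $t-1$, and that the highest site within distance $t+1$ is farther away than $t-1$.

Given the markers and their heights, the blocks carry independent white noises conditioned to contain no marker. On a block $B$, take the Brenier map between the images of this law under the two padded layers, and express it as a map $a_B\mapsto b_B$. After a change on a null set, it is a Borel bijection of the marker-free configurations. Use the same map for all translates of $B$, and put $b_i=a_i$ outside the blocks. The resulting map $\Theta$ preserves the markers, their heights and the law of white noise. Both $\Theta$ and its inverse have range $3t$. So $T=\Phi_g\circ\Theta\circ\Phi_f^{-1}$ lies in $\mathcal T_\ell$ and maps $p$ to $q$.

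Let $\beta(B)$ be the number of sites of $B$ whose neighbourhood leaves $B$. Restricting an optimal stationary coupling shows that the unconditioned padded problem on $B$ costs at most $|B|\,\mathrm{OT}(p,q)+C_*\beta(B)$. Resampling the markers shows that conditioning moves each marginal by at most $C_*(|B|t^{-5/2}\log t)^{1/2}\le C_*\sqrt{|B|}/t$ in $W_2$. So the conditional expected cost of $T$ on $B$ is at most
$$|B|\big(\mathrm{OT}(p,q)+C_*/t\big)+C_*\beta(B).$$
Each site outside the blocks costs at most $C_*$. Averaging over a large cube gives gap at most $C_*/t$. ∎

On a finite cube the Brenier map exists and is a diffeomorphism, but it is not local. In Model I, define the order parameter
$$M=\frac1N\sum_{i\in\Lambda}(-1)^i\operatorname{sign}(u_i)\,v'_i=\frac1N\sum_{i\in\Lambda}\tau_i|v'_i|\quad\text{a.s.}$$
Changing the sign of the whole $v$-channel preserves both laws. So $M$ has a symmetric distribution under every $\pi_\varepsilon$.

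**Theorem 4.7.** *Consider Model I with $D\ge3$ and $K\ge K_0$.*

1. *Uniformly in $0\le\varepsilon\le1$, we have $\pi_\varepsilon(M>3/4)=\pi_\varepsilon(M<-3/4)\to1/2$ as $L\to\infty$.*
2. *For large $L$, every measurable map $\tilde T$ of range $\ell\le cL$, equivariant or not, satisfies $N^{-1}\mathbb E_{p_L}|\tilde T-T_L|^2\ge1/2$.*
3. *For large $L$, both $T_L$ and $T_L^{-1}$ have Lipschitz constant at least $\exp(N^{1/9})$.*

*Proof.* Apply Lemma 4.4 to all dyadic $r$ and all admissible $P\ge\sqrt N$, with $s\ge2$. Except with probability $C\exp(-N^{1/8})$,
$$|\Gamma_r|\le\max\big(\sqrt N,\ 3DN\exp(-sr^{1/4})\big)\qquad\text{for all dyadic }r.$$
For large $N$, no cluster then has more than $\sqrt N$ edges. By (4.12), the number of sites where $\tau$ takes its minority value is at most
$$C\sum_{r\text{ dyadic},\ r\le\sqrt N}r^{1/2}|\Gamma_r|\le CN^{3/4}+CN\exp(-s/2)\le10^{-4}N,\tag{4.13}$$
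once $s$ and $N$ are large. On this event, Cauchy–Schwarz gives
$$|M|\ge\frac1N\sum_i|v'_i|-0.02\Big(\frac1N\sum_i|v_i'|^2\Big)^{1/2}.$$
The right side tends in probability to $\sqrt{2/\pi}-0.02>3/4$. This proves part 1.

For part 2, suppose the error is less than $1/2$. Define $\tilde M$ as $M$, using the $v$-channel $\tilde v$ of $\tilde T(x)$. Then $\mathbb E(M-\tilde M)^2\le1/2$ and $\sum_i\mathbb E\tilde v_i^2\le4N$. Summands of $\tilde M$ at distance more than $2\ell+2$ are independent, so $\operatorname{Var}\tilde M\le4(4\ell+5)^D/N$. By part 1,
$$\tfrac34-o(1)\le\sqrt{\operatorname{Var}M}\le\sqrt{1/2}+2\big((4\ell+5)/L\big)^{D/2}.$$
This is false if $c$ is small and $L$ is large.

For part 3, let $G^\pm$ be the set of $x$ such that, with $y=T_L(x)$:

- $\tau_i=\pm1$ at all but at most $10^{-4}N$ sites;
- each of the inequalities $|u_i|\le0.1$ and $|v'_i|\le0.1$ holds at no more than $N/10$ sites.

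The two sets have equal measure. By (4.13) and Hoeffding's inequality, their union misses a mass of at most $C\exp(-N^{1/8})$.

Take $x\in G^+$ and $\hat x\in G^-$. At $N/2$ or more sites, either $u_i$ or $v'_i$ differs by at least $0.1$ between the two configurations. Thus
$$|x-\hat x|^2+|T_L(x)-T_L(\hat x)|^2\ge N/200.$$
If $T_L$ is $J$-Lipschitz and $N\ge200$, the two sets are at distance at least $\rho=1/(1+J)$. The function $\min(1,\operatorname{dist}(\cdot,G^+)/\rho)$ then has variance at least $1/5$ for large $L$, and its gradient vanishes almost everywhere on $G^+\cup G^-$. The Poincaré inequality gives $1/5\le C_*(1+J)^2\exp(-N^{1/8})$, as required. For the inverse, use $q_L$ and the sets $T_L(G^\pm)$. ∎

Finally, we show that three is the least dimension in which this order occurs.

**Theorem 4.8.** *In Model I with $D\le2$ and any fixed $K$, we have $\mathbb E_{\pi_0}|M|\to0$ as $L\to\infty$.*

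*Proof.* For a dyadic cube $B$, let $\chi_B$ be the vector with entries $(-1)^i\operatorname{sign}(u_i)$ in the $v$-channel on $B$, and zero elsewhere. Put $M_B(x)=\chi_B\cdot T_L(x)/|B|$. This variable is symmetric, $\|M_B\|_2\le1$, and $M_\Lambda=M$. We use the following Gaussian fact. If $v$ is shifted by a vector that depends only on $u$ and has length $\alpha$, the new law has a density with second moment $\exp(\alpha^2)$ under $p_L$.

Fix $\alpha\ge1$, put $h=\alpha|B|^{-1/2}$, and let $y=T_L(x)$ and $\hat x=x^B-h\chi_B$. The variables $X_B$ and $Y_B$ in (4.4) have mean zero. Since $D\le2$,
$$\mathbb E\Delta(x^B,y^B)\le2(1+K^2)|\partial B|\le C_*|B|^{1/2}.$$
The inequality $\Delta(\hat x,y^B)\ge0$ and the convexity of $\varphi$ give, respectively,
$$\varphi(\hat x)\ge\varphi(x^B)-\Delta(x^B,y^B)+h|B|M_B(x),\qquad \varphi(x^B)\ge\varphi(\hat x)+h|B|M_B(\hat x).$$
Adding them, we obtain
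$$\mathbb E\big(M_B(x)+M_B(\hat x)\big)_+\le C_*/\alpha.\tag{4.14}$$

Now let $Q\supset B$ be a dyadic cube, let $0<\rho\le1$, and put $\delta=\rho|Q|^{-1/2}\chi_Q$. By convexity, $\rho|Q|^{1/2}(M_Q(x)-M_Q(\hat x))$ is at most
$$[\varphi(x+\delta)-2\varphi(x)+\varphi(x-\delta)]+[\varphi(x)-\varphi(\hat x)]+[\varphi(\hat x-\delta)-\varphi(x-\delta)].$$
The first bracket lies between $0$ and $\rho|Q|^{1/2}(M_Q(x+\delta)-M_Q(x-\delta))$. By the Gaussian fact, its mean is at most $3\rho^2|Q|^{1/2}$.

Each of the other brackets compares two points that differ only in $v_B$. Let $\bar\varphi$ be the average of $\varphi$ over $v_B$. The Gaussian Poincaré inequality gives $\|\varphi-\bar\varphi\|_2\le|B|^{1/2}$. So the mean absolute values of these two brackets sum to at most $4\exp((\alpha+1)^2/2)|B|^{1/2}$.

Write $2M_Q(x)$ as the sum of $M_Q(x)+M_Q(\hat x)$ and $M_Q(x)-M_Q(\hat x)$. Using (4.14) and the symmetry of $M_Q$, we get
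$$\mathbb E|M_Q|\le\frac{C_*}\alpha+2\exp(\alpha^2/2)\|M_B-M_Q\|_2+3\rho+\frac{4\exp((\alpha+1)^2/2)}\rho\Big(\frac{|B|}{|Q|}\Big)^{1/2}.\tag{4.15}$$

Let $R$ be a power of two, and consider the partitions of $\Lambda$ into cubes of sides $1,R,\dots,R^J\le L$. The corresponding averages form a reverse martingale in a uniformly chosen site, with second moment at most one. So for some two consecutive sides, the average of $\|M_B-M_Q\|_2^2$ over nested pairs is at most $1/J$. Average (4.15) over these pairs. The left side is then at least $\mathbb E|M|$. Let $L\to\infty$, then $R,J\to\infty$, then $\rho\to0$, and finally $\alpha\to\infty$. ∎

## 5. Conclusions

In lattice dimension at least three, minimizing the quadratic transport cost can create long-range order that is absent from both marginals. This happens for an open set of pairs that one coupling layer matches exactly. For these pairs, local invertible maps approach the optimal value of the symmetric loss at the rate $1/\ell$, but there is no equivariant optimal map for them to converge to. A convergence theory for such flows that is uniform in the size of the volume therefore needs more than smooth densities, finite-range dependence and functional inequalities.

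Theorem 4.8 rules out only this particular order, in one model, for $D\le2$. We do not know whether an equivariant optimal map always exists between two fields of the form in Section 3.1 on $\mathbb Z^2$.
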